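# ON THE EXISTENCE OF LEAST-NORM NEWTON STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Altman's form of Newton's method assumes that every linearized equation has a solution of least norm. This is automatic when the derivative is onto and has a reflexive kernel. We show that, for two or more equations, it may hold in no other case. On $c_0$, on $c_0$-sums of separable reflexive spaces, and on the compact operators on $\ell_2$, we construct norms arbitrarily close to the usual ones for which a closed subspace of codimension at least two is proximinal only if it is reflexive. On $c_0$ only the finite-dimensional subspaces remain, which extends Read's theorem from finite to arbitrary codimension. No such norm exists on a separable space containing $\ell_1$.

## INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, let $\Omega\subset X$ be open and convex, and let $F:\Omega\to Y$ have a continuous Fréchet derivative which is onto at every point. The iteration

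$$x_{n+1}=x_n+z_n,\qquad F'(x_n)z_n=b-F(x_n),\qquad \|z_n\|\ \text{minimal}, \tag{1}$$

was proposed by Altman [1] for the equation

$$F(x)=b. \tag{2}$$

Argyros [2] gave conditions for its convergence when $F'$ is Hölder continuous. Write $E_x=\ker F'(x)$. To define the steps, [2, condition (7)] assumes the following:

**(A)** For every $x\in\Omega$, each class of $X/E_x$ contains an element of least norm.

In the language of approximation theory, every $E_x$ is *proximinal*.

Two ways of meeting (A) are available in every Banach space. The kernels may be reflexive, for instance finite-dimensional, and then weak compactness provides the steps. Or $Y$ may be the real line and the derivative a norm-attaining functional. We ask whether there is always a third way:

*Does every nonreflexive Banach space carry an operator $F$, with values in some Banach space of dimension at least two, which satisfies (A) and has a nonreflexive kernel?*

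The answer is no, even for an arbitrarily small change of the maximum norm of $c_0$. Moreover, in our examples the first step of (1) fails to exist for generic $b$ whenever the kernel is not reflexive and $\dim Y\ge2$.

The closest earlier work concerns finite-dimensional $Y$. Answering a question of Singer [11], Read [9] renormed $c_0$ so that no subspace of finite codimension at least two is proximinal. Rmoutil [10] showed that the norm-attaining functionals of that space contain no two-dimensional subspace. Kadets, López, Martín and Werner [6] obtained such norms on all spaces which contain $c_0$ and have a countable norming set. This also excludes proximinal subspaces with an infinite-dimensional reflexive quotient; see [7, Section 2].

These results do not reach nonreflexive quotients, where the annihilator of a proximinal subspace need not consist of norm-attaining functionals. Every infinite-dimensional quotient of $c_0$ is of this kind. The gap is real: [6] applies to $C[0,1]$, yet that space has a nonreflexive proximinal subspace of infinite codimension in every equivalent norm (see the Proposition below).

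From [9] and [6] we take the idea of adding a compact term to a norm with large flat faces. The weights that produce the flat faces come from Fonf's polyhedral renormings (see [4]). Our compact term is different from theirs. It is smooth, and its gradient is essentially a lacunary trigonometric system, to which we apply the classical nested-interval proof of Sidon's inequality.

**Definition 1.** A Banach space $X$ is of *class (R)* if $X^*$ is separable and there are closed reflexive subspaces $V_1\subset V_2\subset\cdots$ of $X^*$ with this property: for every $x\in X$, some $f\in\bigcup_jV_j$ satisfies $\|f\|\le1$ and $f(x)=\|x\|$.

For $c_0$ one takes $V_j$ to be the span of the first $j$ coordinate functionals. Further examples are given in the last section.

We use two known lemmas. The first is due to Kadec [5]; see also [3, Chapter II].

**Lemma 1.** Every separable Banach space has an equivalent norm such that

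$$z_i\to z\ \text{weakly and}\ \limsup\|z_i\|\le\|z\|\quad\Longrightarrow\quad\|z_i-z\|\to0. \tag{3}$$

By weak lower semicontinuity, the sum of such a norm and any equivalent norm again satisfies (3). Hence norms with property (3) approximate every equivalent norm.

The second is the perturbation lemma for surjections; compare [1] and [2, Lemma 1].

**Lemma 2.** Let $L$ be a bounded linear operator from one Banach space onto another. There is $C$ such that, for all $L'$ near $L$ and all $y$, the equation $L'z=y$ has a solution with $\|z\|\le C\|y\|$.

## MAIN RESULTS

We first construct a norm on $\ell_2$. The usual norm of $\ell_2$ is written $|\cdot|$ and its unit vectors $e_n$.

**Definition 2.** Put $c_n=4^{-3n}$. For $v\in\ell_2\setminus\{0\}$ and $\theta=v/|v|$, define

$$S_n(\theta)=\sum_{k=1}^{n-1}4^{-k}\sin(4^n\theta_k),\qquad P(v)=|v|+\sum_{n\ge2}c_nv_nS_n(\theta), \tag{4}$$

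and set $P(0)=0$.

**Lemma 3.** The function $P-\frac12|\cdot|$ is a seminorm, and $P\le2|\cdot|$. Away from $0$, $P$ is continuously differentiable, $\nabla P(v)=\nabla P(\theta)$, $|\nabla P|\le2$, and

$$|\partial_nP(\theta)-c_nS_n(\theta)|\le2\sup_{m\ge n}|\theta_m|. \tag{5}$$

*Proof.* For $k<n$ put $\lambda=4^n$ and $\varphi_{kn}(v)=v_n\sin(\lambda\theta_k)$, with $\varphi_{kn}(0)=0$. This function is continuous, even, positively homogeneous of degree one, and smooth away from $0$. If $|v|=1$ and $w\perp v$, its second derivative at $v$ in the direction $w$ is

$$2\lambda w_nw_k\cos(\lambda v_k)-\lambda^2v_nw_k^2\sin(\lambda v_k)-\lambda v_nv_k|w|^2\cos(\lambda v_k).$$

This is at most $2\lambda^2|w|^2$ in modulus, while the corresponding derivative of $|\cdot|$ equals $|w|^2$. By homogeneity, both Hessians annihilate the radial direction. Therefore

$$\sigma_{kn}=|\cdot|+\frac{\varphi_{kn}}{2\lambda^2}$$

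is convex on every segment missing $0$, and by continuity on every segment. So $\sigma_{kn}$ is a seminorm.

With $a_{kn}=2\cdot4^{-n-k}$ we have $\sum_{k<n}a_{kn}\le1/18$ and

$$P=\Big(1-\sum_{k<n}a_{kn}\Big)|\cdot|+\sum_{k<n}a_{kn}\sigma_{kn}.$$

Thus $P-\frac12|\cdot|$ is a seminorm. The bound $P\le2|\cdot|$ is clear from (4), so $P$ is $2$-Lipschitz.

Next,

$$\nabla\varphi_{km}(v)=\sin(4^m\theta_k)\,e_m+4^m\theta_m\cos(4^m\theta_k)\,(e_k-\theta_k\theta).$$

Hence the series $\nabla P=\theta+\sum_{k<m}c_m4^{-k}\nabla\varphi_{km}$ converges uniformly. Fix $n$ and let $\tau=\sup_{m\ge n}|\theta_m|$. The sine terms contribute $c_nS_n(\theta)$ to the $n$th coordinate. The $n$th coordinate of each cosine term is at most $2\cdot4^m\tau$ in modulus, because $k=n$ forces $m>n$. Since $|\theta_n|\le\tau$ and $\sum_{k<m}2c_m4^{m-k}<1$, we obtain (5). ∎

**Lemma 4.** Let $\Theta$ be a connected subset of the unit sphere of $\ell_2$ with more than one point. Suppose $|\theta_n|\le M4^{-4n}$ for all $\theta\in\Theta$ and all $n$. Then there are $n_0$ and $\kappa>0$ such that

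$$\kappa\sum_nc_n|a_n|\le\sup_{\theta\in\Theta}|\langle\nabla P(\theta),a\rangle|\le\sum_nc_n|a_n| \tag{6}$$

for every $a\in\ell_2$ with $a_n=0$ for $n<n_0$.

*Proof.* Let $l$ be the first index for which $\theta_l$ is not constant on $\Theta$. By connectedness, $\theta_l$ takes all values in some closed interval $I$ of positive length. Put $\kappa=4^{-l}/12$, and choose $n_0>l$ so that

$$|I|\ge\tfrac{8\pi}{3}4^{-n_0},\qquad 2M4^{-n_0}\le\kappa.$$

By (5),

$$|\partial_nP(\theta)-c_nS_n(\theta)|\le\kappa c_n\qquad(\theta\in\Theta,\ n\ge n_0). \tag{7}$$

As $|S_n|\le1/3$, the upper bound in (6) follows.

Choose $\omega_n=\pm1$ with $\omega_na_n=|a_n|$. A closed interval of length $\frac{8\pi}{3}4^{-n}$ contains a closed interval of length $\frac{2\pi}{3}4^{-n}=\frac{8\pi}{3}4^{-n-1}$ on which $\omega_n\sin(4^ns)\ge1/2$. Nested intervals therefore give $s^+\in I$ with

$$\omega_n\sin(4^ns^+)\ge\tfrac12\qquad(n\ge n_0).$$

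In the same way we find $s^-\in I$ for which these numbers are all at most $-1/2$.

Take $\theta^\pm\in\Theta$ with $\theta_l^\pm=s^\pm$. The first $l-1$ coordinates of $\theta^+$ and $\theta^-$ agree, so for $n\ge n_0$,

$$\omega_n\big(S_n(\theta^+)-S_n(\theta^-)\big)\ge4^{-l}-2\sum_{k>l}4^{-k}=4\kappa.$$

With (7), this gives

$$\langle\nabla P(\theta^+)-\nabla P(\theta^-),a\rangle\ge2\kappa\sum_nc_n|a_n|,$$

and the lower bound in (6) follows. ∎

Now let $X$ be of class (R), and let $0<\varepsilon\le1$. Put $R_j=V_j^*$ and define $Q_j:X\to R_j$ by $(Q_jx)(f)=f(x)$. The space $R_j$ is separable and reflexive. The adjoint of $Q_j$ is the isometric inclusion $V_j\subset X^*$, so $Q_j$ maps the open unit ball onto the open unit ball. The kernels of the $Q_j$ decrease. For each $x$ we have $\|Q_jx\|=\|x\|$ for all large $j$.

**Definition 3.** Put $\eta_j=\varepsilon2^{-j-1}$. By Lemma 1, choose a norm $|\cdot|_j$ on $R_j$ with property (3) and

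$$(1+\eta_{j+1})\|z\|\le|z|_j\le(1+\eta_j)\|z\|.$$

Let $(g_n)$ be dense in the unit ball of $X^*$, and define

$$N(x)=\sup_j|Q_jx|_j,\qquad Dx=\big(\varepsilon4^{-4n}g_n(x)\big)_{n\ge1},$$

$$\|x\|_\varepsilon=N(x)+P(Dx). \tag{8}$$

The dual norm is also written $\|\cdot\|_\varepsilon$.

The operator $D:X\to\ell_2$ is compact and $\|D\|\le\varepsilon/255$. Hence

$$\|x\|\le\|x\|_\varepsilon\le(1+\varepsilon)\|x\|. \tag{9}$$

The same formula defines $D$ on $X^{**}$. There it is injective, and it maps bounded weak\* convergent sequences to norm convergent ones.

For $u\ne0$, the numbers $|Q_ju|_j$ tend to $\|u\|$ and exceed $\|u\|$ for all large $j$. The supremum $N(u)$ is therefore attained, and only at finitely many indices. Let $k(u)$ be the largest of them. Then

$$\sup_{j>k(u)}|Q_ju|_j<N(u). \tag{10}$$

**Lemma 5.** Let $f\in X^*$ with $\|f\|_\varepsilon=1$.

(a) If $f(u)=\|u\|_\varepsilon>0$ and $k=k(u)$, then

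$$f=\psi\circ Q_k+D^*\nabla P(Du)\quad\text{for some }\psi\in R_k^*\text{ with }\|\psi\|\le3. \tag{11}$$

(b) Let $d>0$. All sequences $(u_i)$ in $X$ with $\limsup\|u_i\|_\varepsilon\le d$ and $f(u_i)\to d$ converge weak\* in $X^{**}$, and they have the same limit.

*Proof.* (a) Let $w\in\ker Q_k$. By (10), $N(u+tw)=N(u)$ for small $|t|$. Thus

$$tf(w)\le P(Du+tDw)-P(Du)$$

for small $t$ of either sign. It follows that $f-D^*\nabla P(Du)$ vanishes on $\ker Q_k$. This functional has norm at most $1+\varepsilon+2\|D\|\le3$, which gives (11).

(b) Bounded sequences in $X^{**}$ have weak\* convergent subsequences, because $X^*$ is separable. So it suffices to take two such sequences $(u_i)$ and $(u_i')$ with weak\* limits $\xi$ and $\xi'$, and to show that $\xi=\xi'$.

Since $f(u_i+u_i')\to2d$,

$$\|u_i\|_\varepsilon+\|u_i'\|_\varepsilon-\|u_i+u_i'\|_\varepsilon\to0.$$

By Lemma 3, $\|x\|_\varepsilon-\frac12|Dx|$ is a seminorm. Hence $|D\xi|+|D\xi'|=|D\xi+D\xi'|$. As $D$ is injective, $\xi$ and $\xi'$ are proportional. Both take the value $d$ at $f$, so they are equal. ∎

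**Theorem 1.** Let $X$ be of class (R), with the norm (8). Let $E$ be a closed subspace with $2\le\dim X/E\le\infty$.

(a) If $E$ is not reflexive, the classes containing an element of least norm form a meager subset of $X/E$. Consequently, $E$ is proximinal if and only if it is reflexive.

(b) Suppose the $V_j$ are finite-dimensional and $E$ is infinite-dimensional. Then for every closed subspace $X_1\supset E$ with $\dim X_1/E\ge2$, the classes of $X_1/E$ containing an element of least norm form a meager subset of $X_1/E$.

*Proof.* We treat both parts together, with $X_1=X$ in (a). For $x\notin E$, let $d(x)$ be the distance from $x$ to $E$ in the norm (8). Choose $f_x\in X^*$ with

$$f_x|_E=0,\qquad\|f_x\|_\varepsilon=1,\qquad f_x(x)=d(x).$$

By Lemma 5(b), all minimizing sequences in $x+E$ have the same weak\* limit $\xi(x)\in X^{**}$. It satisfies

$$\xi(x)(f)=f(x)\qquad(f\in E^\perp). \tag{12}$$

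In particular $\xi(x)\ne0$, and we may define

$$v(x)=D\xi(x),\qquad\theta(x)=v(x)/|v(x)|.$$

If $x+E$ has an element $u(x)$ of least norm, then $u(x)=\xi(x)$.

**Claim 1.** The maps $v$ and $\theta$ are continuous on $X\setminus E$, and $\theta$ is not constant on any open ball of $X_1$ disjoint from $E$.

Let $x_i\to x\notin E$. Choose $u_i\in x_i+E$ with

$$\|u_i\|_\varepsilon\le d(x_i)+1/i,\qquad|Du_i-v(x_i)|\le1/i.$$

Then $\|u_i\|_\varepsilon\to d(x)$ and $f_x(u_i)=f_x(x_i)\to d(x)$. Lemma 5(b) gives $Du_i\to v(x)$, and so $v(x_i)\to v(x)$.

If $\theta(x)=\theta(x')$, then $\xi(x)=s\xi(x')$ for some $s>0$, and $x-sx'\in E$ by (12). But every open ball of $X_1$ contains two points that are linearly independent modulo $E$. This proves the claim.

Let $A_k$ be the set of $x\in X_1\setminus E$ for which $u(x)$ exists and $k(u(x))=k$. Each $A_k$ is a union of classes. If all the $A_k$ are nowhere dense in $X_1$, their images are nowhere dense in $X_1/E$, and the required meagerness follows.

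Suppose instead that some $A_k$ is dense in an open ball $U$ of $X_1$. We shall show that $E$ is reflexive in case (a) and finite-dimensional in case (b). Shrink $U$ so that it misses $E$ and $d(x)/|v(x)|$ is bounded on it. Write $Q=Q_k$ and $A=A_k\cap U$. By Lemma 5(a),

$$f_x=\psi_x\circ Q+D^*\nabla P(\theta(x)),\qquad\|\psi_x\|\le3\qquad(x\in A). \tag{13}$$

Define the injective operator $W:X\to\ell_1$ by $Wy=(c_n(Dy)_n)_{n\ge1}$.

**Claim 2.** There are $\kappa>0$ and a closed subspace $E_0$ of finite codimension in $E$ such that

$$\kappa\|Wy\|_1\le3\|Qy\|,\qquad|\psi_x(Qy)|\le\|Wy\|_1\qquad(y\in E_0,\ x\in A). \tag{14}$$

Since $f_x$ vanishes on $E$, (13) gives

$$\langle\nabla P(\theta(x)),Dy\rangle=-\psi_x(Qy)\qquad(y\in E,\ x\in A). \tag{15}$$

By density and Claim 1, the left side of (15) is at most $3\|Qy\|$ in modulus for every $x\in U$.

The set $\Theta=\theta(U)$ is connected and has more than one point. It satisfies the decay condition of Lemma 4, because $|v_n(x)|\le4^{-4n}d(x)$. Take $n_0$ and $\kappa$ from that lemma and put

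$$E_0=\{y\in E:\ g_n(y)=0\ \text{for}\ n<n_0\}.$$

Then (6), with $a=Dy$, gives both inequalities in (14).

By Claim 2, $Q$ is injective on $E_0$. Hence

$$\dim(E\cap\ker Q)<\infty. \tag{16}$$

In case (b), $Q$ has finite rank, so $E$ is finite-dimensional and (b) is proved. From now on $X_1=X$.

**Claim 3.** $Q(E)$ is closed in $R_k$.

Let $Z$ and $Z_0$ be the closures of $Q(E)$ and $Q(E_0)$. We first show that

$$z_i\to0\ \text{weakly in}\ Z\quad\Longrightarrow\quad\sup_{x\in A}|\psi_x(z_i)|\to0. \tag{17}$$

By (14), the map $Qy\mapsto Wy$ extends to a bounded operator $\widetilde W:Z_0\to\ell_1$, and $|\psi_x(z)|\le\|\widetilde Wz\|_1$ on $Z_0$. Since $Z_0$ has finite codimension in $Z$, there is a bounded projection $\pi$ of $Z$ onto $Z_0$, and $z_i-\pi z_i\to0$ in norm. Also $\widetilde W\pi z_i\to0$ weakly in $\ell_1$, hence in norm by Schur's theorem. This gives (17).

Suppose $Q(E)\ne Z$. Then the adjoint of $Q|_E:E\to Z$ is not bounded below. So there are $\chi_i\in Z^*$ with

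$$\|\chi_i\|=1,\qquad\|\chi_i\circ Q|_E\|\to0. \tag{18}$$

By density, $\chi_i\to0$ pointwise on $Z$. Choose unit vectors $z_i\in Z$ with $\chi_i(z_i)=1$, and $r_i\in X$ with $Qr_i=z_i$ and $\|r_i\|\le2$. After passing to a subsequence, $(z_i)$ converges weakly, $(Dr_i)$ converges in norm, and $|\chi_{i+1}(z_i)|\le1/2$.

The bounded sequence $s_i=r_{i+1}-r_i$ then satisfies

$$Qs_i\to0\ \text{weakly in}\ Z,\qquad Ds_i\to0,\qquad\chi_{i+1}(Qs_i)\ge\tfrac12. \tag{19}$$

By (13) and (17),

$$\sup_{x\in A}|f_x(s_i)|\to0. \tag{20}$$

Fix $x\in A$, and fix $\delta>0$ so small that all the points $x+\delta s_i$ lie in $U$. Choose $x_i\in A$ with $\|x_i-x-\delta s_i\|\to0$. Put $u=u(x)$ and $u_i=u(x_i)$. From (20),

$$\|u_i\|_\varepsilon=f_{x_i}(x_i)=f_{x_i}(x)+o(1)\le d(x)+o(1),$$

$$f_x(u_i)=f_x(x_i)=d(x)+o(1).$$

By Lemma 5(b), $u_i\to u$ weakly, and so $P(Du_i)\to P(Du)$. Since $k(u)=k$, it follows from (8) that

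$$\limsup|Qu_i|_k\le\limsup N(u_i)\le N(u)=|Qu|_k.$$

Property (3) now gives $Qu_i\to Qu$ in norm.

The vectors $y_i=(u_i-x_i)-(u-x)$ form a bounded sequence in $E$, and we have shown that $\delta Qs_i+Qy_i\to0$ in norm. However, (18) and (19) give

$$\chi_{i+1}(\delta Qs_i+Qy_i)\ge\delta/2-o(1).$$

This contradiction proves the claim.

By (16) and Claim 3, $Q|_E$ has a finite-dimensional kernel and a closed range in the reflexive space $R_k$. Thus $E$ is reflexive, which proves the meagerness in (a). The last assertion of (a) follows from Baire's theorem and the proximinality of reflexive subspaces. ∎

We return to the iteration (1).

**Theorem 2.** Assume that:

(a) $X$ is of class (R) and carries the norm (8);

(b) $Y$ is a Banach space with $\dim Y\ge2$;

(c) $F:\Omega\to Y$ is continuously Fréchet differentiable on a nonempty open convex set, and every $F'(x)$ is onto.

Then exactly one of the following holds.

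(i) All kernels $E_x$ are reflexive, and (A) holds in every equivalent norm. If the $V_j$ are finite-dimensional, so are all the $E_x$.

(ii) No kernel $E_x$ is proximinal. For every $x_0\in\Omega$, the first step of (1) exists only for a meager set of $b\in Y$. For every $b$ outside a meager set, it exists only for a meager set of $x_0\in\Omega$.

*Proof.* We first recall the standard reason why either all kernels are reflexive or none is. A surjection $L:X\to Y$ induces a surjection $\widehat L:X^{**}/X\to Y^{**}/Y$ with kernel $(X+(\ker L)^{\perp\perp})/X$. Thus $\ker L$ is reflexive exactly when $\widehat L$ is invertible. Among surjections, the invertible operators form an open set. By Lemma 2 they also form a relatively closed set, since the inverses stay bounded along a sequence converging to a surjection. As $\Omega$ is connected, the assertion follows.

If all kernels are reflexive, we have (i), its last sentence coming from Theorem 1(b). Otherwise we apply Theorem 1(a) and the isomorphism $X/E_{x_0}\to Y$ induced by $F'(x_0)$. This gives the first two assertions of (ii).

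For the third, let $m(x,b)$ be the infimum of $\|z\|_\varepsilon$ over the solutions of $F'(x)z=b-F(x)$. By Lemma 2, $m$ is upper semicontinuous. Hence

$$\{(x,b,z):\ F'(x)z=b-F(x),\ \|z\|_\varepsilon\le m(x,b)\}$$

is closed in the Polish space $\Omega\times Y\times X$. Its projection to $\Omega\times Y$ is analytic, so it has the Baire property. The section of this projection over each $x$ is meager. By the Kuratowski–Ulam theorem [8, Theorem 8.41], so is the section over each $b$ outside a meager set. ∎

Some restriction on $X$ is necessary, as a standard weak\* compactness argument shows.

**Proposition.** Let $X$ be separable and contain an isomorphic copy of $\ell_1$. In every equivalent norm, $X$ has a proximinal subspace of infinite codimension which is isomorphic to $\ell_1$.

*Proof.* Write the given norm as $\|x\|=\sup_mf_m(x)$ with $f_m\in X^*$. Take a sequence $(w_n)$ equivalent to the unit vector basis of $\ell_1$. After passing to a subsequence, $\lim_nf_m(w_n)$ exists for every $m$.

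The vectors $y_n=w_{2n}-w_{2n-1}$ span a copy of $\ell_1$ of infinite codimension, and $(f_m(y_n))_n\in c_0$ for every $m$. For each $x$, the function $a\mapsto\|x+\sum a_ny_n\|$ is therefore weak\* lower semicontinuous on $\ell_1=c_0^*$. Its sublevel sets are bounded, so it attains its minimum. ∎

We do not know exactly which separable spaces without $\ell_1$ admit a norm with the property in Theorem 1(a).

## APPLICATIONS

**Example 1.** The space $c_0$ is of class (R) with finite-dimensional $V_j$. By (9) and Theorem 1, it has a norm within a factor $1+\varepsilon$ of the maximum norm for which

> *the only proper proximinal subspaces are the finite-dimensional subspaces and the kernels of nonzero norm-attaining functionals.*

These subspaces are proximinal in every Banach space, so the list cannot be shortened. By Theorem 1(b), every infinite-dimensional closed subspace has the same property in the induced norm. In particular, each of them is a counterexample to Singer's question.

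The same holds for $C(K)$ when $K$ is a countable compact space, with $V_j$ spanned by the first $j$ point evaluations. If $K$ is compact, metric and uncountable, then $C(K)$ contains $\ell_1$ and the Proposition applies. So for compact metric $K$, the space $C(K)$ has an equivalent norm with the displayed property if and only if $K$ is countable.

**Example 2.** A $c_0$-sum of separable reflexive spaces is of class (R), with $V_j$ the sum of the first $j$ summands of the dual. Here infinite-dimensional reflexive kernels can occur.

The space $\mathcal K$ of compact operators on $\ell_2$ becomes of class (R) after an arbitrarily small change of norm. Let $\Pi_j$ be the projection onto the first $j$ coordinates, and let $\Pi_j'=I-\Pi_j$. For $T\in\mathcal K$ and $\delta>0$ put

$$\alpha_j=\|\Pi_jT\Pi_j\|,\qquad\beta_j=\|\Pi_jT\Pi_j'\|+\|\Pi_j'T\Pi_j\|,\qquad\gamma_j=\|\Pi_j'T\Pi_j'\|,$$

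$$p_j(T)=(1+\delta2^{-j})(\alpha_j+\delta\beta_j).$$

Let $T\ne0$. Then $\alpha_j\to\|T\|$ and $\beta_j,\gamma_j\to0$. For large $j$,

$$\|T\|\le\left\|\begin{pmatrix}\alpha_j&\beta_j\\\beta_j&\gamma_j\end{pmatrix}\right\|\le\alpha_j+\frac{\beta_j^2}{\alpha_j-\gamma_j}\le\alpha_j+\delta\beta_j<p_j(T).$$

Since $p_j(T)\to\|T\|$, the supremum $\|T\|'=\sup_jp_j(T)$ is attained, and

$$\|T\|\le\|T\|'\le(1+\delta)(1+2\delta)\|T\|.$$

Let $V_j$ be the annihilator of $\Pi_j'\mathcal K\Pi_j'$. These spaces increase. They are reflexive, because the corresponding quotient consists of finitely many rows and columns and is isomorphic to a Hilbert space. If $\|T\|'=p_j(T)$, the Hahn–Banach theorem gives a functional $f$ with $|f|\le p_j$ and $f(T)=\|T\|'$, and this $f$ lies in $V_j$. Finally, the dual of $\mathcal K$ is the trace class, which is separable.

Thus $\mathcal K$ has norms arbitrarily close to the operator norm for which the proximinal subspaces of codimension at least two are exactly the reflexive ones.

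**Example 3.** We form an infinite system from the nonlinearity of [2, Example 1]. Let

$$G(t)=t+\tfrac23|t|^{3/2},$$

and define $F$ on $\Omega=\{x\in c_0:\|x\|_\infty<1/4\}$, with values in $c_0$, by

$$F(x)_i=G(x_{2i-1})+G(x_{2i}),\qquad i=1,2,\dots \tag{21}$$

We have $1/2\le G'\le3/2$ on $[-1/4,1/4]$, and

$$\|F'(x)-F'(x')\|\le2\sqrt2\,\|x-x'\|_\infty^{1/2}.$$

In the maximum norm, a least-norm solution of $F'(x)z=y$ is

$$z_{2i-1}=z_{2i}=\frac{y_i}{G'(x_{2i-1})+G'(x_{2i})}.$$

So (A) holds. With these steps and $x_0=0$, iteration (1) is the scalar Newton method for $2G(t)=b_i$ in each pair of coordinates. It converges to a solution of (2) for all sufficiently small $b$.

Now replace the maximum norm of the domain by (8). The Hölder constant and the bound for the inverse of the induced operator on $X/E_x$ change by a factor that tends to $1$ as $\varepsilon\to0$. The solutions of (2) do not change at all. But the kernels are infinite-dimensional, so alternative (ii) of Theorem 2 holds. For every $\varepsilon\in(0,1]$ and every starting point, iteration (1) has no first step unless $b$ belongs to a meager set.

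## REFERENCES

[1] M. Altman, "On the generalization of Newton's method", *Bull. Acad. Polon. Sci. Cl. III*, 5 (1957), 789–795.

[2] I. K. Argyros, "On Newton's method under mild differentiability conditions", *Arabian J. Sci. Engrg.*, 15 (1990), 233–239.

[3] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[4] V. P. Fonf, J. Lindenstrauss and R. R. Phelps, "Infinite dimensional convexity", in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 2001.

[5] M. I. Kadec, "Spaces isomorphic to a locally uniformly convex space", *Izv. Vysš. Učebn. Zaved. Matematika*, no. 6 (1959), 51–57.

[6] V. Kadets, G. López, M. Martín and D. Werner, "Equivalent norms with an extremely nonlineable set of norm attaining functionals", *J. Inst. Math. Jussieu*, 19 (2020), 259–279; arXiv:1709.01756.

[7] V. Kadets, G. López, M. Martín and D. Werner, "Norm attaining operators of finite rank", in *The Mathematical Legacy of Victor Lomonosov*, De Gruyter, 2020; arXiv:1905.08272.

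[8] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[9] C. J. Read, "Banach spaces with no proximinal subspaces of codimension 2", *Israel J. Math.*, 223 (2018), 493–504; arXiv:1307.7958.

[10] M. Rmoutil, "Norm-attaining functionals need not contain 2-dimensional subspaces", *J. Funct. Anal.*, 272 (2017), 918–928; arXiv:1503.06112.

[11] I. Singer, *The Theory of Best Approximation and Functional Analysis*, SIAM, 1974.
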